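# Signal Classification in Multi-Sequence Integrative Analysis Under Dependence of Unknown Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence among features can raise the power of signal classification, but procedures that exploit it are usually told which features are neighbours. This paper determines how much of the gain survives when the neighbours must be learned. We consider $J$ independent studies of the same $m$ features, with conditionally independent observations and known class densities. The hidden classes have the same unknown law in every study. This law need not be stationary or Markov. It is assumed to mix exponentially, also given the observations, in an unknown metric of polynomial growth. The best attainable power is shown to be that of an oracle that pools information only within the maximal sets of features whose multivariate mutual information exceeds $(\log m)/J$. This holds asymptotically, up to arbitrarily small changes in that threshold, in the error levels and in the proportion of correct classifications. No procedure does better, even if it knows the law up to a relabelling of the features. A data-driven procedure does as well, and it controls total or set-specific false discovery proportions in finite samples for every configuration of the classes. For a stationary hidden Markov model with positive transition probabilities and unknown feature order, the benefit of dependence jumps from none to all at $J=(\log m)/I(X_0;X_{-1},X_{-2},\ldots)$.

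**Keywords:** Hidden Markov model; Integrative analysis; Multivariate mutual information; Sharp threshold; Signal classification under dependence.

## 1 Introduction

Genomic consortia now report test statistics for the same features in dozens of tissues, traits or cohorts. A basic task is to assign each feature to a signal class, such as "associated with the first disease only", while keeping the rate of wrong assignments under control. Xiang, Zhao and Cai (2019) solved this problem for independent features, using local false discovery rates (Lfdr). Li, Xiang, Chen and Qiu (2024) showed that much power is gained when the classes form a hidden Markov model (HMM) and the Lfdr is replaced by a generalization of the local index of significance (LIS) of Sun and Cai (2009).

Li et al. (2024) closed with two questions. The first asks what can be achieved under more general dependence, where consistent parameter estimates may be unavailable. The second concerns large numbers of studies. The two are connected. An HMM procedure needs the order of the features, and its extensions need a lattice or a graph (Shu, Nan and Koeppe, 2015; Liu, Zhang and Page, 2016). For genes or proteins, however, dependence follows pathways that are largely unknown. The only evidence about them may be the way the features vary together from study to study. This leads to the question considered here: with $J$ studies and no knowledge of the structure, how much power can dependence provide?

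Work on graphical models shows that the relevant order of $J$ is $\log m$, both for selecting a graph (Santhanam and Wainwright, 2012) and for making predictions from a tree (Bresler and Karzand, 2020; Nikolakakis, Kalogerias and Sarwate, 2021). These results concern particular parametric families and leave constant factors open. They do not identify the best performance at a given value of $J/\log m$, where some of the structure can be learned and the rest cannot.

We identify this performance for independent, identically distributed studies with known class densities, under a conditional mixing assumption. The answer involves the multivariate mutual information, which arose in secret key agreement (Csiszár and Narayan, 2004). Chan et al. (2016) used it to define clusters of random variables at each level $\lambda$. Our contributions are as follows, where all power comparisons allow an arbitrarily small slack in the power and in the error levels.

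First, if $(\log m)/J$ stays above $\lambda$, no valid procedure outperforms the oracle that classifies each feature from the observations in its level-$\lambda$ cluster. This holds for each latent law separately, and for procedures that know this law up to the feature labels.

Second, if $(\log m)/J$ stays below $\lambda$, a procedure that knows neither the law nor the structure matches that oracle. Its error control holds in finite samples, whether or not the learned structure is right.

Third, for stationary laws, including the stationary HMM of Li et al. (2024), there is no intermediate regime. Below an explicit number of studies the Lfdr oracle cannot be improved upon, and above it the LIS oracle is attained.

The closest earlier results concern the recovery of hidden matchings. Dai, Cullina and Kiyavash (2019) found mutual information thresholds for aligning two Gaussian databases, and Bagaria et al. (2020) studied a hidden cycle with independent edge weights. Wang and Hu (2026) considered objects that are each observed in several shuffled views. They proved that the multivariate mutual information gives the matching threshold, and that the clusters of Chan et al. are the groups of views that can be matched. The first step of our procedure is an empirical version of their partition test, and its analysis uses the same counting argument. In our setting the features do not split into independent objects, the clusters can be arbitrarily large, and the law is unknown and may vary from feature to feature. Moreover, a bound on power does not follow from the impossibility of matching, because a procedure might profit from neighbours that it cannot identify. Ruling this out is the main part of our proof.

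Section 2 sets up the problem. Section 3 presents the oracle, the bound on all procedures and the data-driven procedure. Section 4 applies the results to stationary models, and Section 5 discusses their limits. All proofs are in the Supplementary Materials that follow.

## 2 Problem Formulation

### 2.1 Some definitions

Let $\mathcal K=\{0,\ldots,K\}$ be the set of signal classes, where class 0 is of no interest. Feature $j\le m$ has an unknown class $\theta_{ij}$ and an observation $X_{ij}$ in study $i\le J$. Given all the classes, the observations are independent, with
$$X_{ij}\sim f_{\theta_{ij}}.\tag{1}$$
The densities $f_0,\ldots,f_K$ are fixed, known and linearly independent.

Ordinary multiple testing has $K=1$. The four-class problem of Li et al. (2024) has $K=3$. There, one of our studies is a pair of sequences, and the class densities are the four products $f_{1p}\otimes f_{2q}$. These are linearly independent whenever each alternative differs from its null.

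The vectors $\theta_i=(\theta_{i1},\ldots,\theta_{im})$ are independent with a common law $P=P_m$. We write $(\theta,X)$ for a generic study, and $\theta_S$, $X_S$, $P_S$ for restrictions to a set $S$ of features. Limits are taken as $m\to\infty$ with $J=J_m$.

**Assumption 1.** There are constants $\nu,g_0\ge1$ and, for each $m$, a metric on the features such that the following hold for every $g\ge g_0$.

(i) Every closed ball $B(j,g)$ contains at most $g^\nu$ features.

(ii) If $S$ and $S'$ are at distance at least $g$, then for every set $U$, possibly empty,
$$P(\theta_S=s,\theta_{S'}=s'\mid X_U)\le \exp(|S|e^{-g/g_0})\,P(\theta_S=s\mid X_U)\,P(\theta_{S'}=s'\mid X_U).$$

The metric is not known to the analyst.

**Remark 1.** Assumption 1 holds for every Markov chain, homogeneous or not, whose transition probabilities are bounded below by a positive constant (Section S.7). It also holds when the features form independent pathways of bounded size with arbitrary, possibly different, laws. To see this, list the pathways one after another on a line. Both examples can have order $m$ unknown parameters.

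### 2.2 Signal classification with unknown neighbours

A procedure assigns a label $\delta_{ij}\in\mathcal K$ to each pair $(i,j)$, where 0 means that no claim is made. Fix a partition of $\{1,\ldots,K\}$ into groups $G$, and levels $\alpha=(\alpha_G)$ in $(0,1)$. Let $R_G$ count the pairs with $\delta_{ij}\in G$, and let $T_G$ count those among them with $\delta_{ij}=\theta_{ij}$. Define
$$\mathrm{mFDR}_G=\frac{E(R_G-T_G)}{ER_G},\qquad \mathrm{Power}=\frac1{Jm}\sum_GET_G,$$
with $0/0=0$. A single group gives the total error control problem of Li et al. (2024), and singleton groups give their set-specific problem.

We call a procedure *valid at level $\alpha$* if
$$ET_G\ge(1-\alpha_G)ER_G-o(Jm)\quad\text{for every }G.\tag{2}$$
This covers control of the mFDR, and also control of the false discovery proportion with probability tending to one. We write $\alpha+\varepsilon$ for $(\alpha_G+\varepsilon)$, with $0<\varepsilon<1$.

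In the *unlabelled experiment*, a uniformly random permutation $\sigma$ is applied to the feature labels, the same in every study. The procedure may use $P$ but not $\sigma$, and expectations include the average over $\sigma$. A procedure that treats the labels symmetrically has the same performance here as in the original experiment.

## 3 Proposed Statistical Methodology

### 3.1 Oracle procedures

Let $\mathcal C$ be a partition of the features, and let $C(j)$ be the cell containing $j$. A *$\mathcal C$-rule* is a randomized rule for one study that may use $P$, but whose label for feature $j$ depends on the data only through $X_{C(j)}$. Put
$$W(\mathcal C,\alpha)=\sup\{\mathrm{Power}(\delta):\ \delta\text{ is a }\mathcal C\text{-rule with }\mathrm{mFDR}_G\le\alpha_G\text{ for all }G\}.$$
Coarser partitions give larger values. The partition into singletons gives the power $W_{\rm Lfdr}(\alpha)$ of the Lfdr oracle. The partition with one cell gives the power $W_{\rm LIS}(\alpha)$ of the LIS oracle.

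For disjoint sets $S_1,\ldots,S_r$, let $I(S_1;\ldots;S_r)$ be the Kullback–Leibler (KL) divergence of the joint law of $X_{S_1},\ldots,X_{S_r}$ from the product of their laws. The multivariate mutual information of a set $S$ is
$$\gamma(S)=\min\frac{I(S_1;\ldots;S_r)}{r-1},\tag{3}$$
where the minimum is over partitions of $S$ into $r\ge2$ nonempty parts. Singletons have $\gamma=\infty$. We call $S$ *$\lambda$-cohesive* if $\gamma(S)>\lambda$. The following fact is known (Narayanan, 1991; Chan et al., 2016), and a short proof is included.

**Proposition 1.** *For any set $V$ of features and any $\lambda>0$, the maximal $\lambda$-cohesive subsets of $V$ form a partition $\mathcal C_\lambda(V)$. Any $r$ of its cells satisfy $I(C_1;\ldots;C_r)\le\lambda(r-1)$.*

When $V$ contains all features we write $\mathcal C_\lambda$, and call its cells the *$\lambda$-clusters*. The intuition is that joining $r$ pieces means choosing among about $m^{r-1}$ candidates, while the studies supply $J\,I(S_1;\ldots;S_r)$ nats of evidence for the right choice. Our first theorem shows that dependence too weak to pay for this choice is of no use.

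**Theorem 1.** *Suppose that Assumption 1 holds and $\liminf(\log m)/J>\lambda>0$. Let $\delta$ be any procedure that is valid at level $\alpha$ in the unlabelled experiment. Then, for every $\varepsilon$ and all large $m$,*
$$\mathrm{Power}(\delta)\le W(\mathcal C_\lambda,\alpha+\varepsilon)+\varepsilon .$$

A cluster may contain almost all the features. Nevertheless, its oracle can be approximated using cohesive sets of bounded size.

**Proposition 2.** *Suppose that Assumption 1 holds and $0<\lambda''<\lambda$. For every $\varepsilon$ there is $k_0$, not depending on $m$ or $P$, and a partition $\mathcal C'$ into $\lambda''$-cohesive sets of size at most $k_0$, such that $W(\mathcal C_\lambda,\alpha)\le W(\mathcal C',\alpha+\varepsilon)+\varepsilon$.*

### 3.2 Data-driven procedures

Let $q=(K+1)^{-1}\sum_af_a$ and $w_a=f_a/q\le K+1$. The matrix $(\int w_af_b)_{a,b}$ is invertible by linear independence. Hence there are linear combinations $\psi_a$ of the $w_b$ with
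$$\int\psi_af_b=1\{a=b\}.\tag{4}$$
Put $\Psi=\max_a\|\psi_a\|_\infty$.

The procedure has three tuning parameters: a threshold $\lambda'$, a size bound $k$ and a resolution $d$. It uses $n_{\rm bin}=d(d+1)^{K+1}$ bins and the margin
$$e_m=n_{\rm bin}(d+1)(2\Psi+1)\sqrt{(m/2)\log(2Kn_{\rm bin}m)} .$$
Table 1 describes it for study $i$. Step 3 estimates the numbers of correct labels without bias, in the manner of universal denoising (Weissman et al., 2005).

**Table 1: Data-driven algorithm for study $i$.**

> **Step 1 (neighbours).** Quantize each observation $x$ of the other $J-1$ studies to $(\lfloor dw_a(x)\rfloor)_a$. For each set $S$ with $2\le|S|\le k$, let $\hat\gamma(S)$ be the value of (3) under the empirical law of these quantized data. Link two features if some such $S$ contains both and has $\hat\gamma(S)>\lambda'$. Delete all links at features that have more than $d$ links. Let $N_j$ consist of $j$ and the features still linked to it.
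>
> **Step 2 (scores).** Estimate $P(\theta_{N_j}=s)$ by the average of $\prod_{l\in N_j}\psi_{s_l}(X_{i'l})$ over $i'\ne i$. Take positive parts and normalize to obtain a law $\hat P_j$. Let $\hat p_j$ be the posterior law of $\theta_{ij}$ given $X_{i,N_j}$ under $\hat P_j$. Use a uniform law whenever a normalizer vanishes. The bin of feature $j$ is $b_j=(v_j,\xi_j)$, where $v_j=\lfloor d\hat p_j\rfloor/d$ and the $\xi_j$ are independent and uniform on $\{1,\ldots,d\}$.
>
> **Step 3 (counts).** For $a\ge1$, let $b_j^a$ be the bin of feature $j$ after $X_{ij}$ is replaced by an independent draw from $f_a$. Put $\hat T_{b,a}=\sum_j\psi_a(X_{ij})1\{b^a_j=b\}$.
>
> **Step 4 (labels).** For a map $\phi$ from bins to $\mathcal K$, put $R_G(\phi)=\#\{j:\phi(b_j)\in G\}$ and $\hat T_G(\phi)=\sum_{b:\phi(b)\in G}\hat T_{b,\phi(b)}$. Choose $\phi$ to maximize $\sum_G\hat T_G(\phi)$, subject to the requirement that every $G$ has $R_G(\phi)=0$ or $\hat T_G(\phi)-e_m\ge(1-\alpha_G)R_G(\phi)$. Output $\hat\delta_{ij}=\phi(b_j)$.

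For fixed tuning parameters the total cost is $O(J^2m^k)$. Error control needs no assumption on the classes.

**Theorem 2.** *Let $J\ge2$, and fix any array $(\theta_{ij})$ in model (1). For each study $i$, with probability at least $1-1/m$, every group $G$ satisfies*
$$\#\{j:\hat\delta_{ij}\in G,\ \hat\delta_{ij}\ne\theta_{ij}\}\le\alpha_G\,\#\{j:\hat\delta_{ij}\in G\}.$$
*In particular $ET_G\ge(1-\alpha_G)ER_G-J$, so the procedure is valid at level $\alpha$.*

**Theorem 3.** *Suppose that Assumption 1 holds and $\limsup(\log m)/J<\lambda'<\lambda$. Given $\varepsilon$, fix $k$ sufficiently large and then $d$ sufficiently large. For all large $m$, the procedure run at level $\alpha+\varepsilon$ satisfies*
$$\mathrm{Power}(\hat\delta)\ge W(\mathcal C_\lambda,\alpha)-\varepsilon .$$
*The required sizes of $k$ and $d$ depend on $P$ only through $\nu$ and $g_0$.*

**Remark 2.** Take $0<c<c'$ and apply Theorems 1 and 3 with $1/c'<\lambda<1/c$. Up to the slack $\varepsilon$, our procedure with $c'\log m$ studies is as powerful as any valid procedure that has $c\log m$ studies and knows $P$ up to the labels. To first order, therefore, the whole cost lies in finding the neighbours. Not knowing the law costs nothing further.

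## 4 Application to Stationary Models

Suppose that $P_m$ is the restriction of a fixed stationary process on an integer lattice to a cube of $m$ sites. Define
$$I_\infty=\sup\frac{I(\{j_1\};\ldots;\{j_r\})}{r-1},$$
where the supremum is over all sets of $r\ge2$ distinct sites. In one dimension,
$$I_\infty=I(X_0;X_{-1},X_{-2},\ldots).\tag{5}$$
Indeed, the chain rule writes the numerator as a sum of $r-1$ terms, each at most the right side of (5). Along long intervals these terms converge to it.

**Theorem 4.** *Consider a stationary model that satisfies Assumption 1 and has $I_\infty>0$. This includes every stationary HMM whose transition matrix is positive and has two different rows. Fix $\varepsilon$.*

*(i) If $\limsup J/\log m<1/I_\infty$, every procedure that is valid at level $\alpha$ in the unlabelled experiment has power at most $W_{\rm Lfdr}(\alpha+\varepsilon)+\varepsilon$ for all large $m$.*

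*(ii) If $\liminf J/\log m>1/I_\infty$, the procedure of Table 1, run at level $\alpha+\varepsilon$ with suitable fixed tuning parameters, has power at least $W_{\rm LIS}(\alpha)-\varepsilon$ for all large $m$.*

The jump can be as large as possible. Take $K=1$, $f_1\le2f_0$ and a symmetric two-state chain. One observation never gives class 1 a posterior probability above $2/3$, so $W_{\rm Lfdr}=0$ at every level below $1/3$. If the chain switches rarely, a long window identifies the current state with high probability, and the LIS oracle finds almost all signals.

The threshold (5) involves the whole past, because the observations of an HMM are in general not Markov. For the first transition matrix simulated by Li et al. (2024), with $h=0.2$, we have $I_\infty\le I(\theta_0;\theta_{-1})\approx0.72$. At their $m=10^4$, the quantity $(\log m)/I_\infty$ is then at least about 13 pairs of sequences.

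## 5 Discussion

Under the stated model, the dependence that can be used for signal classification is the dependence within the clusters at level $(\log m)/J$. For stationary laws this gives a single threshold. For heterogeneous laws the clusters merge as studies accumulate, and different parts of the structure become useful at different times.

The results have several limits. The class densities are known, the studies are independent replicates, and noise that remains correlated given the classes is excluded. Power is measured as a proportion of all tests, so the theorems do not compare procedures when the proportion of signals vanishes. The exponent $k$ and the margin $e_m$ grow with the desired accuracy, and we make no claim about performance at moderate $m$. Finally, polynomial growth is used to cut the features into nearly independent blocks. We do not know whether Theorem 1 holds on expander graphs, or whether the cluster oracle can be attained there in polynomial time.

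## Supplementary Materials: Proofs

### S.1 Preliminaries and proof of Proposition 1

Put $L=\log(K+1)$. Let $H(S)$ be minus the expected log density of $X_S$ relative to $q^{\otimes S}$, and let $H^\theta(S)$ be the entropy of $\theta_S$. Both are continuous functions of $P_S$, and
$$I(S_1;\ldots;S_r)=\sum_lH(S_l)-H\Big(\bigcup_lS_l\Big).$$
Define $I^\theta$ in the same way from $H^\theta$. As KL divergences, $I$ and $I^\theta$ are nonnegative and cannot increase when features are deleted. Also $I(\{j\};S)\le L$.

If two laws satisfy $\mu\le e^x\mu'$, then $\mathrm{KL}(\mu\|\mu')\le x$ and $\|\mu-\mu'\|_1\le2x$. For any two joint laws of a pair of variables with second member $Y$, the conditional laws of the first member satisfy
$$E_\mu\|\mu(\cdot\mid Y)-\mu'(\cdot\mid Y)\|_1\le2\|\mu-\mu'\|_1.\tag{S1}$$

If $S_1,\ldots,S_r$ are at mutual distance at least $g\ge g_0$, repeated use of Assumption 1 with $U=\emptyset$ gives
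$$P_{S_1\cup\cdots\cup S_r}\le\exp\Big(e^{-g/g_0}\sum_{l\ge2}|S_l|\Big)\bigotimes_lP_{S_l}.\tag{S2}$$
The same inequality holds for the observations. Thus $I$ and $I^\theta$ of these sets are at most $e^{-g/g_0}\sum_l|S_l|$.

**Proof of Proposition 1.** Among the partitions of $V$ that minimize
$$F_\lambda(\mathcal C)=\sum_{C\in\mathcal C}\{H(C)-\lambda\},$$
take one with the most cells. Splitting a cell into $r$ parts changes $F_\lambda$ by $I(\text{parts})-\lambda(r-1)$. This change must be positive, so every cell is cohesive. Merging $r$ cells cannot lower $F_\lambda$, so $I(C_1;\ldots;C_r)\le\lambda(r-1)$. If a cohesive set $S$ met exactly $r\ge2$ cells, we would have
$$I(C_1;\ldots;C_r)\ge I(S\cap C_1;\ldots;S\cap C_r)>\lambda(r-1),$$
a contradiction. Hence the cells are the maximal cohesive sets. In particular, $\mathcal C_\lambda(V)$ minimizes $F_\lambda$. ∎

The next lemma is the usual ball-growing construction (Awerbuch, 1985).

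**Lemma 1.** *For every sufficiently large integer $g$, one can discard at most $m/g$ features and divide the rest into blocks of size at most $k_g=g^{3\nu}$ at mutual distance greater than $g$. Moreover $k_ge^{-g/g_0}\le1/g$.*

**Proof.** Let $V$ be the set of features not yet treated. Pick $j\in V$ and put $n_t=|V\cap B(j,tg)|$. Some $t<g^2$ has $n_{t+1}\le(1+1/g)n_t$, since otherwise $n_{g^2}\ge2^g>g^{3\nu}$. Make $V\cap B(j,tg)$ a block, discard the rest of $V\cap B(j,(t+1)g)$, and repeat. ∎

### S.2 From information to power

If $\mathcal C$ refines $\mathcal D$, both being partitions of a set $V$, put
$$\Delta(\mathcal C,\mathcal D)=\sum_{C\in\mathcal C}H(C)-\sum_{D\in\mathcal D}H(D),$$
and define $\Delta^\theta$ likewise. Data processing gives $\Delta\le\Delta^\theta$. We need a reverse inequality that does not depend on the cell sizes.

**Lemma 2.** *For every $\zeta>0$ there is $A\ge1$, depending only on $\zeta,\nu,g_0$ and the densities, such that $\Delta^\theta(\mathcal C,\mathcal D)\le A\Delta(\mathcal C,\mathcal D)+\zeta m$ for all such $\mathcal C$ and $\mathcal D$.*

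**Proof.** Write $\Delta[S]$ and $\Delta^\theta[S]$ for these quantities after both partitions are restricted to $V\cap S$. Take the blocks $B$ of Lemma 1. Deleting a feature lowers $\Delta^\theta$ by at most $L$. Subadditivity of entropy for the cells of $\mathcal C$, and (S2) for the cells of $\mathcal D$, then give
$$\Delta^\theta\le\sum_B\Delta^\theta[B]+(L+1)m/g .$$

On a block, $\Delta[B]$ and $\Delta^\theta[B]$ are continuous nonnegative functions of $P_B$. Products of the class densities are linearly independent, so independence of observations forces independence of the corresponding classes. Thus $\Delta[B]=0$ implies $\Delta^\theta[B]=0$. There are finitely many pairs of partitions of at most $k_g$ points. By compactness, there is $A_1$ with $\Delta^\theta[B]\le A_1\Delta[B]+1/g$ for every block.

Choose $h\ge g_0$ with $A_1e^{-h/g_0}\le1/g$. Colour the blocks with $A_2=\lceil k_gh^\nu\rceil+1$ colours so that blocks of one colour are more than $h$ apart. Let $V'$ be the union of the blocks of one colour. Now use (S2) for the cells of $\mathcal C$ and subadditivity for those of $\mathcal D$:
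$$\Delta\ge\Delta[V']\ge\sum_{B\subset V'}\Delta[B]-|V'|e^{-h/g_0}.$$
Summing over colours and combining the bounds gives $\Delta^\theta\le A_1A_2\Delta+(L+3)m/g$. Take $g$ large. ∎

The next lemma reveals a small random fraction of the classes, a device taken from Montanari (2008).

**Lemma 3.** *Let $0<\rho<1$, and let $S$ denote an independent, uniformly chosen set of $s$ features.*

*(i) Let $\theta$ have any joint law with a variable $Z$, and let $X$ follow (1) given $(\theta,Z)$. Suppose that laws $Q_Z$ on $\mathcal K^m$ satisfy $E\,\mathrm{KL}(\mathrm{law}(\theta\mid Z)\|Q_Z)\le\zeta m$. Then, for some $s\le\rho m$,*
$$\frac1m\sum_jE\big\|\mathrm{law}(\theta_j\mid Z,X,\theta_S)-Q_Z(\theta_j\mid X,\theta_S)\big\|_1\le\sqrt{2\zeta/\rho}.$$

*(ii) Under Assumption 1, for every $s\le\rho m$ and every set $U\ni j$,*
$$E\big\|P(\theta_j\mid X_U,\theta_{U\cap S})-P(\theta_j\mid X_U)\big\|_1\le\omega(\rho):=\inf_{g\ge g_0}(4e^{-g/g_0}+2\rho g^\nu),$$
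*and $\omega(\rho)\to0$ as $\rho\to0$.*

**Proof.** (i) Both laws generate $X$ from $\theta$ in the same way. Hence the expected divergence between the two posterior laws of $\theta$ given $(Z,X)$ is at most $\zeta m$. Expand this divergence by the chain rule along a uniformly random ordering of the features. One of the first $\lfloor\rho m\rfloor+1$ terms, say term $s+1$, is at most $\zeta/\rho$. That term averages over $j\notin S$ the divergence between the two laws in the display. For $j\in S$ the two laws coincide. Apply Pinsker's and Jensen's inequalities.

(ii) Put $B=B(j,g)$. The set $S$ misses $B$ with probability at least $1-\rho g^\nu$. In that case both posteriors are averages of the laws $P(\theta_j\mid X_{U\cap B},\theta_{B^c})$. By Assumption 1, each of these is within $2e^{-g/g_0}$ of $P(\theta_j\mid X_{U\cap B})$. ∎

**Lemma 4.** *Let labels $\delta_1,\ldots,\delta_m$ be defined jointly with $(\theta,X)$, where each $(\theta_C,X_C)$, $C\in\mathcal C$, has its law under $P$. Suppose that $ET_G\ge(1-\alpha_G)ER_G-\zeta m$ for all $G$, and*
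$$\sum_{j,a}\Big|E\,1\{\delta_j=a\}\big[1\{\theta_j=a\}-P(\theta_j=a\mid X_{C(j)})\big]\Big|\le\zeta m.\tag{S3}$$
*Then $m^{-1}\sum_GET_G\le W(\mathcal C,\alpha+\varepsilon)+\zeta(1+2K/\varepsilon)$.*

**Proof.** Draw a new label for $j$ from the conditional law of $\delta_j$ given $X_{C(j)}$. This is a $\mathcal C$-rule with the same $ER_G$. By (S3), the values $ET_G$ change by at most $\zeta m$ in total. The new rule therefore has $\mathrm{mFDR}_G\le\alpha_G+\varepsilon$ whenever $ER_G\ge2\zeta m/\varepsilon$. Replace its labels in all other groups by 0. ∎

**Lemma 5.** *For every $\varepsilon$ there is $\zeta_0>0$ such that $W(\mathcal D,\alpha)\le W(\mathcal C,\alpha+\varepsilon)+\varepsilon$ whenever $\mathcal C$ and $\mathcal D$ partition all the features, $\mathcal C$ refines $\mathcal D$, and $\Delta(\mathcal C,\mathcal D)\le\zeta_0m$.*

**Proof.** A $\mathcal D$-rule has the same expected counts under $\bigotimes_DP_D$ as under $P$, so draw $\theta$ from the former law. Its divergence from $Q=\bigotimes_CP_C$ is $\Delta^\theta(\mathcal C,\mathcal D)$. By Lemma 2, this is at most any prescribed $\zeta m$ if $\zeta_0$ is small.

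In (S3) we may replace $1\{\theta_j=a\}$ by its conditional expectation given $(X,S,\theta_S)$. Also $Q(\theta_j\mid X,\theta_S)=P(\theta_j\mid X_{C(j)},\theta_{C(j)\cap S})$. So Lemma 3 bounds the left side of (S3) by $\{\sqrt{2\zeta/\rho}+\omega(\rho)\}m$. Choose $\rho$ and then $\zeta$ small, and apply Lemma 4. ∎

### S.3 Proof of Proposition 2

Take the blocks of Lemma 1. Let $\mathcal C'$ consist of the discarded singletons and the cells of $\mathcal C_{\lambda''}(B)$ for all blocks $B$.

Refine an arbitrary partition $\mathcal D$ by isolating the discarded features and intersecting its cells with the blocks. This does not reduce the number of cells. By (S2), it raises $\sum_DH(D)$ by at most $(L+1)m/g$. Since $\mathcal C'$ minimizes $F_{\lambda''}$ on every block,
$$F_{\lambda''}(\mathcal C')\le F_{\lambda''}(\mathcal D)+(L+1)m/g.\tag{S4}$$

Now start from $\mathcal C'$. For each $\lambda$-cluster $S$ in turn, merge the current cells $C_1,\ldots,C_r$ that meet it. This lowers $\sum_CH(C)$ by
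$$I(C_1;\ldots;C_r)\ge I(S\cap C_1;\ldots;S\cap C_r)\ge\lambda(r-1).$$
The final partition $\mathcal D$ is coarser than both $\mathcal C'$ and $\mathcal C_\lambda$. With $N=|\mathcal C'|-|\mathcal D|$, inequality (S4) gives
$$\lambda N\le\Delta(\mathcal C',\mathcal D)\le\lambda''N+(L+1)m/g .$$
Hence $\Delta(\mathcal C',\mathcal D)\le\lambda(L+1)m/\{g(\lambda-\lambda'')\}$. For large $g$, Lemma 5 applies, and $W(\mathcal C_\lambda,\alpha)\le W(\mathcal D,\alpha)$. Take $k_0=k_g$. ∎

### S.4 Proof of Theorem 1

We give the procedure extra information, and show that it still learns almost nothing about how different cohesive sets depend on each other.

Fix $\zeta>0$, and fix $\lambda_1$ with $\lambda<\lambda_1<\liminf(\log m)/J$. Let $A$ be the constant of Lemma 2 for $\zeta$. Put
$$J'=\Big\lfloor\frac{\log m}{\lambda_1}\Big\rfloor,\qquad u=\Big\lfloor\frac{(1-\lambda/\lambda_1)\log m}{A\lambda}\Big\rfloor,\qquad n=J'+u .$$
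For large $m$ we have $J\le J'$, the ratio $n/u$ is bounded, and
$$(J'+Au)\lambda\le\log m.\tag{S5}$$
Let $Y$ be the array formed by the observations of $J'$ studies and the *classes* of $u$ further studies, all relabelled by $\sigma$.

**Step 1: side information.** Take the blocks of Lemma 1 for a large $g$, and put $\eta=1/g$. Split each block $B$ into the cells of $\mathcal C_\lambda(B)$. Number these cells $1,\ldots,r$, call the number of a cell its *role*, and order the features within each cell. For a set $D$ of roles, let $I_B(D)$ and $I^\theta_B(D)$ be the values of $I$ and $I^\theta$ for the corresponding cells. Put
$$t_B(D)=J'I_B(D)+uI_B^\theta(D).$$

Round $P_B$ to the law $P'_B(s)\propto\lfloor n_0P_B(s)\rfloor+1$, where $n_0$ is a large constant. The rounded laws are strictly positive and range over a finite set. Also $P_B\le e^{\eta'}P_B'$, where $\eta'=(K+1)^{k_g}/n_0$. The *type* $\tau$ of a block consists of its list of cell sizes and $P'_B$.

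Choose $n_0$ so large that $k_g\eta'\le\eta$, and that $|t_B(D)-t_{B'}(D)|\le\eta n$ for blocks of the same type. The second requirement can be met by uniform continuity. Let $t_\tau(D)$ be the largest $t_B(D)$ among blocks of type $\tau$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$ with $g$ and $n_0$ fixed.

Let $\Gamma$ reveal the new label of each discarded feature. For each type and role, let it also reveal the unordered collection of relabelled cells, each with its internal order. What remains hidden is the grouping of cells into blocks. If type $\tau$ has $m_\tau$ blocks with $r_\tau$ cells each, then given $\Gamma$ there are $\prod_\tau(m_\tau!)^{r_\tau-1}$ equally likely groupings.

Let $Q_\Gamma$ be the law on relabelled class vectors under which cells and discarded features are independent, each cell has its marginal law under $P'_B$, and discarded features are uniform. Let $q_\Gamma$ be the density of $Y$ when all $n$ studies are drawn independently from $Q_\Gamma$.

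**Step 2: a bound on the likelihood ratio.** A *tuple* $z$ is a choice of one revealed cell of each role within one type $\tau$. Its role-1 cell is its *anchor*. Let $p'_D$ be the density, under the rounded law, of the columns of $Y$ belonging to roles $D$. Define
$$\ell_D(z)=p'_D\Big/\prod_{l\in D}p'_{\{l\}},$$
evaluated at the columns of $z$. Write $\ell(z)$ when $D$ contains all roles. Since the rounded laws are strictly positive, each row of $Y$ contributes a bounded term to $\log\ell_D(z)$.

Call $z$ *good* if $\log\ell_D(z)\le t_\tau(D)+2\eta n$ for all $D$. For a true block $B$, the mean of $\log\ell_D$ is at most $t_B(D)+k_g\eta'n$. This is because rounding the numerator lowers the mean, while rounding each factor of the denominator raises it by at most $\eta'$ per row. By Chebyshev's inequality, each true block is good with probability $1-o(1)$, uniformly over blocks. So the set $\mathcal E$ of anchors of true blocks that are not good has $E|\mathcal E|=o(m)$.

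By (S2) and Lemma 1,
$$P\le e^{(2+L)\eta m}\Big(\bigotimes_BP'_B\Big)\otimes(\text{uniform law on the discarded features}).$$
The density of $Y$ given $\sigma$ is therefore at most $e^{(2+L)\eta nm}q_\Gamma\prod_z\ell(z)$, the product being over the true blocks.

For an anchor $c$ of type $\tau$, put
$$\Lambda_c=m^{-(r_\tau-1)}\sum_{z\ni c}\ell(z)1\{z\text{ is good}\}.$$
Average the last density bound over the groupings that yield a given $\mathcal E$. Use $1/m_\tau!\le e^mm^{-m_\tau}$, and enlarge the sum over groupings by letting each anchor choose its tuple freely. An anchor outside $\mathcal E$ contributes $\Lambda_c$, and an anchor in $\mathcal E$ contributes at most $e^{O(n)}$. Thus the joint density of $(Y,\mathcal E)$ satisfies
$$\frac{p(Y,\mathcal E\mid\Gamma)}{q_\Gamma(Y)}\le\exp\{(2+L)\eta nm+O(m)+O(n)|\mathcal E|\}\prod_{c\notin\mathcal E}\Lambda_c .$$
The set $\mathcal E$ takes at most $2^m$ values, so $E\log p(Y\mid\Gamma)\le E\log p(Y,\mathcal E\mid\Gamma)+m\log2$. Jensen's inequality now gives
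$$E\,\mathrm{KL}(\mathrm{law}(Y\mid\Gamma)\|q_\Gamma)\le(2+L)\eta nm+o(nm)+E\sum_c\log\{1+E(\Lambda_c\mid\sigma)\}.\tag{S6}$$

**Step 3: the mean of $\Lambda_c$.** Fix $\sigma$, and let $B$ be the true block of $c$. A tuple $z\ni c$ defines a partition $\Pi$ of the roles, in which two roles lie together if their cells come from the same true block. At most $m^{|\Pi|-1}$ tuples have a given $\Pi$. For such a tuple,
$$\ell(z)=\frac{p'_{\{1,\ldots,r_\tau\}}}{\prod_{D\in\Pi}p'_D}\prod_{D\in\Pi}\ell_D(z).$$
By (S2) and the rounding bound, the true density of its columns is at most $e^{2\eta n|\Pi|}\prod_Dp'_D$. So the first factor has mean at most $e^{2\eta n|\Pi|}$. On a good tuple, $\log\ell_D(z)\le t_B(D)+3\eta n$. Since $r_\tau-|\Pi|=\sum_D(|D|-1)$, it follows that
$$\log\{1+E(\Lambda_c\mid\sigma)\}\le M_B+5\eta n|B|+O(1),$$
where
$$M_B=\max_\Pi\sum_{D\in\Pi}\{t_B(D)-(|D|-1)\log m\}\ge0 .$$

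Let $\mathcal C$ be the partition of the retained features into cells. Let $\mathcal D$ merge these cells according to a maximizing $\Pi$ in each block, and put $N=|\mathcal C|-|\mathcal D|$. Proposition 1 gives $\Delta(\mathcal C,\mathcal D)\le\lambda N$. By Lemma 2 and (S5),
$$\sum_BM_B=J'\Delta+u\Delta^\theta-N\log m\le(J'+Au)\lambda N+u\zeta m-N\log m\le u\zeta m .$$
So the right side of (S6) is at most $u\zeta m+(7+L)\eta nm+o(nm)$. The bound on $n/u$ does not depend on $g$. For large $g$ and then large $m$, this quantity is at most $2u\zeta m$.

**Step 4: one new study.** Let $Z$ consist of $\Gamma$ and the $J'$ rows of observations. Let $\theta^{(1)},\ldots,\theta^{(u)}$ be the rows of classes. The chain rule, followed by convexity of the divergence, gives
$$2u\zeta m\ge\sum_{v=1}^uE\,\mathrm{KL}\big(\mathrm{law}(\theta^{(v)}\mid Z,\theta^{(1)},\ldots,\theta^{(v-1)})\,\|\,Q_\Gamma\big)\ge u\,E\,\mathrm{KL}\big(\mathrm{law}(\theta^{(1)}\mid Z)\,\|\,Q_\Gamma\big).$$

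Now fix a study $i$ of the actual experiment. Take the $J'$ rows to be the other $J-1$ studies together with independent additional ones. The relabelled classes of study $i$ have the same joint law with $Z$ as $\theta^{(1)}$. Thus Lemma 3(i) applies to them, with $2\zeta$ in place of $\zeta$.

**Step 5: power.** The decisions for study $i$ depend only on $Z$, the observations of study $i$ and independent randomization. In (S3) we may therefore replace $1\{\theta_j=a\}$ by the first posterior in Lemma 3(i).

Return to the original labels, in which $S$ is still an independent uniform set. For a feature $j$ in a cell $C$, the second posterior in Lemma 3(i) is the posterior of $\theta_j$ given $(X_C,\theta_{C\cap S})$ under the rounded law. By (S1), it is within $4\eta$, in mean, of the corresponding posterior under $P$. By Lemma 3(ii), the latter is within $\omega(\rho)$ of $P(\theta_j\mid X_C)$.

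Add the discarded features to $\mathcal C$ as singletons. Each contributes at most 2 to (S3). The left side of (S3) is then at most
$$\{2\sqrt{\zeta/\rho}+\omega(\rho)+6\eta\}\,m .$$
The factor in braces is made arbitrarily small by choosing $\rho$, then $\zeta$, then $g$. Apply Lemma 4 to a uniformly chosen study, using (2). All cells of $\mathcal C$ are $\lambda$-cohesive, so $\mathcal C$ refines $\mathcal C_\lambda$. The theorem follows. ∎

### S.5 Proof of Theorem 2

Condition on the other studies. Put $T_{b,a}=\#\{j:b_j=b,\ \theta_{ij}=a\}$. The bin $b_j^a$ is independent of $X_{ij}$, and it has the law of $b_j$ when $\theta_{ij}=a$. By (4), $E(\hat T_{b,a}-T_{b,a})=0$.

Treat $X_{il}$, $\xi_l$ and the simulated draws for feature $l$ as one coordinate. These $m$ coordinates are independent. Links are symmetric, so each coordinate enters at most $d+1$ summands of $\hat T_{b,a}-T_{b,a}$. Each summand ranges over an interval of length $2\Psi+1$. The bounded differences inequality (McDiarmid, 1989) gives
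$$\Pr(|\hat T_{b,a}-T_{b,a}|>t)\le2\exp\Big\{-\frac{2t^2}{m(d+1)^2(2\Psi+1)^2}\Big\}.$$
Take $t=e_m/n_{\rm bin}$ and a union bound over $(b,a)$. Let $T_G(\phi)$ be the number of correct labels in $G$ under $\phi$. With probability at least $1-1/m$,
$$|\hat T_G(\phi)-T_G(\phi)|\le e_m\quad\text{for all }\phi\text{ and }G.\tag{S7}$$
On this event the constraints of Step 4 give the first claim. Its complement adds at most one expected error per study, which gives the second. ∎

### S.6 Proof of Theorem 3

Put $\lambda''=(\lambda+\lambda')/2$. Take $\mathcal C'$ and $k_0$ from Proposition 2 with $\varepsilon/2$ in place of $\varepsilon$, and let $k\ge k_0$. It suffices to come within $\varepsilon/2$ of $W(\mathcal C',\alpha+\varepsilon/2)$. Fix a study, put $n=J-1$, and choose $\lambda_0<\lambda'$ with $m\le e^{n\lambda_0}$ for large $m$. Note that $n\to\infty$.

**Step 1: distant features are not linked.** Choose $g\ge g_0$ with $\eta:=ke^{-g/g_0}<\lambda'-\lambda_0$. Split a set $S\ni j$ of size at most $k$ into connected components $S_1,\ldots,S_r$, joining features at distance at most $g$. There are $O(m^{r-1})$ such sets with $r$ components.

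Suppose $r\ge2$, and let $\hat I$ be the empirical value of $I(S_1;\ldots;S_r)$. The divergence of the empirical law from any law that makes the components independent is at least $\hat I$. By the method of types (Cover and Thomas, 2006, Section 11.1), there are $(n+1)^{O(1)}$ empirical laws, and one at divergence $x$ from the sampling law has probability at most $e^{-nx}$. Together with (S2), this gives
$$\Pr\{\hat\gamma(S)>\lambda'\}\le\Pr\{\hat I>\lambda'(r-1)\}\le(n+1)^{O(1)}e^{-n(r-1)(\lambda'-\eta)} .$$
The sum over all $S\ni j$ with $r\ge2$ tends to zero, uniformly in $j$.

Hence, with probability tending to one, every $l\in B(j,kg)$ is linked only to features in $B(l,kg)$. If $d\ge(kg)^\nu$, no link of $j$ is then deleted, and $N_j\subset B(j,kg)$.

**Step 2: the cell of $j$ is found.** The density of $X_S$ relative to $q^{\otimes S}$ is $\sum_sP_S(s)\prod_lw_{s_l}(x_l)$. Quantization replaces each $w_a$ by its $q$-average over a set on which it varies by at most $1/d$. The function $x\log x$ is uniformly continuous on bounded intervals. So the quantized version of $\gamma(S)$ tends to $\gamma(S)$ as $d\to\infty$, uniformly over laws and over $2\le|S|\le k$. For fixed $d$, the empirical version converges in probability to the quantized one, again uniformly.

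The cell $C'(j)$ has $\gamma>\lambda''>\lambda'$. For large $d$, therefore, $C'(j)\subset N_j$ with probability tending to one.

By (4), the averages in Step 2 of Table 1 are unbiased for each fixed subset of $B(j,kg)$. Their terms are bounded, and there are boundedly many subsets. Call $j$ *regular* if
$$C'(j)\subset N_j\subset B(j,kg)\quad\text{and}\quad\|\hat P_j-P_{N_j}\|_1\le1/d .$$
Each feature is regular with probability tending to one, uniformly in $j$. By Markov's inequality, with probability tending to one all but $m/d$ features are regular. Condition on other studies for which this holds. For regular $j$, (S1) gives
$$E|v_j(a)-P(\theta_j=a\mid X_{N_j})|\le3/d.\tag{S8}$$

**Step 3: a map from bins imitates the oracle.** Let $\delta^*$ be a $\mathcal C'$-rule with $\mathrm{mFDR}_G\le\alpha_G+\varepsilon/2$ for all $G$, whose power is within $1/d$ of $W(\mathcal C',\alpha+\varepsilon/2)$. Denote its expected counts by $r_G$ and $t_G$. Let $\delta'$ give feature $j$ the label $a$ with probability $\kappa(a\mid v_j)$, where
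$$\kappa(a\mid v)=\frac{\sum_j\Pr(\delta_j^*=a,\,v_j=v)}{\sum_j\Pr(v_j=v)} .$$
The sums $\sum_j\Pr(\delta_j=a,v_j=v)$ are the same for $\delta=\delta'$ and $\delta=\delta^*$. For regular $j$, both labels depend only on $X_{N_j}$ and independent randomization. By (S8), each rule has an expected number of correct labels $a$ within $4m/d$ of
$$\sum_vv(a)\sum_j\Pr(\delta^*_j=a,\,v_j=v).$$

For $a\ge1$, round $\kappa(a\mid v)$ down to a multiple of $1/d$, and give the remaining probability to label 0. The resulting rule can be written as $\phi^*(b_j)$. Its expected counts are within $9Km/d$ of $r_G$ and $t_G$.

**Step 4: feasibility.** The contribution of a regular feature $j$ to these counts depends only on the variables in $B(j,kg)$. By (S2), the covariance of two such contributions tends to zero, uniformly, as the distance between the features grows. Only $O(m)$ pairs lie within any fixed distance. So the counts over regular features have variance $o(m^2)$. With $c=11K$, and with probability tending to one, (S7) holds and
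$$|R_G(\phi^*)-r_G|\le cm/d,\qquad|T_G(\phi^*)-t_G|\le cm/d\quad\text{for all }G .$$

We have $t_G\ge(1-\alpha_G-\varepsilon/2)r_G$ and $e_m=o(m)$. For large $m$, it follows that $\phi^*$ meets the constraint at level $\alpha_G+\varepsilon$ whenever $r_G\ge6cm/(\varepsilon d)$. Replacing its labels in the other groups by 0 gives a feasible map.

By (S7), the maximizer in Table 1 has at most $2Ke_m$ fewer correct labels than this map. It therefore has at least $\sum_Gt_G-c'm/(\varepsilon d)-o(m)$ correct labels, where $c'$ depends only on $K$. Take expectations and choose $d$ large. ∎

### S.7 Proof of Theorem 4

**Markov chains satisfy Assumption 1.** Use the distance along the chain, and let all transition probabilities be at least $a>0$. Given $X_U$, the classes form a Markov chain. Its transition matrices are obtained by reweighting the columns of the original ones and normalizing the rows. At each step, therefore, all rows lie between $a\mu$ and $\mu/a$ for some probability vector $\mu$.

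After $g-1$ steps, the laws started from any two states are within total variation distance $(1-a)^{g-1}$. After one more step, their ratio lies in $[e^{-x},e^x]$, where $x=a^{-2}(1-a)^{g-1}$. The same then holds for the ratio of a transition probability over $g$ or more steps to the marginal probability of its endpoint.

Split $S\cup S'$ into maximal runs of points belonging to the same set. There are at most $2|S|$ gaps between runs, each of length at least $g$. The joint probability is thus at most $e^{2|S|x}$ times the product of the probabilities of the runs. The probabilities for $S$ and for $S'$ are each at least $e^{-|S|x}$ times the product over their own runs. This gives Assumption 1(ii) with the factor $e^{4|S|x}$, and $4x\le e^{-g/g_0}$ for $g\ge g_0$ if $g_0$ is large.

If a stationary chain with a positive transition matrix has two different rows, then $\theta_0$ and $\theta_1$ are dependent. By linear independence so are $X_0$ and $X_1$, and $I_\infty>0$.

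**Part (i).** Every set with two or more sites has $\gamma\le I_\infty$, so $\mathcal C_{I_\infty}$ consists of singletons. Apply Theorem 1 with $\lambda=I_\infty$.

**Part (ii).** Choose $\lambda$ with $\limsup(\log m)/J<\lambda<I_\infty$. Some finite set of sites has $I(\{j_1\};\ldots;\{j_r\})>\lambda(r-1)$. By Proposition 1, it contains a $\lambda$-cohesive set with two distinct sites. Let $v$ be their difference.

Every translate of this cohesive set is cohesive. Hence $j$ and $j+v$ lie in the same $\lambda$-cluster for all but $o(m)$ sites $j$ of the cube. Each cluster is finite, so it contains a site $j$ for which $j+v$ is not in the cluster. It follows that $|\mathcal C_\lambda|=o(m)$.

Let $\mathcal D$ be the partition with one cell. Proposition 1 gives $\Delta(\mathcal C_\lambda,\mathcal D)\le\lambda|\mathcal C_\lambda|=o(m)$. By Lemma 5,
$$W_{\rm LIS}(\alpha)\le W(\mathcal C_\lambda,\alpha+\varepsilon/2)+\varepsilon/2$$
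for large $m$. Theorem 3, with $\alpha+\varepsilon/2$ and $\varepsilon/2$ in place of $\alpha$ and $\varepsilon$, completes the proof. ∎
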